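# On-Grid Compressive Sampling of Spherical Fields at the Optimal Rate Using Coded Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an order-optimal compressive sampling guarantee for spherical field measurements on the equiangular Nyquist grid. For a field with $s$ non-zero coefficients among $N$ spherical harmonics, the on-grid theorem of Valdez, Yuffa and Wakin needs order $N^{1/2}s\ln^4N$ measurements in the worst case with an ideal probe, and more with a high-order probe. We show that with a known, randomly coded high-order probe, $Cs\ln(eN/s)$ uniformly selected points of the same grid suffice. Recovery is by $\ell_1$ minimization, is robust to noise, and holds for all fields at once. No linear measurement scheme achieves a smaller order. The result covers every sparsity level, any prescribed orthonormal sparsity basis, and coded apertures occupying any fixed fraction of the sphere. The main step is to show that no field, sparse or not, can concentrate the output of such a probe on a small part of the rotation group. We also prove that a high probe order is necessary for this rate.

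## I. INTRODUCTION

Loudspeakers, transducer arrays and antennas are commonly characterized by the Spherical Harmonic (SH) coefficients of the fields they radiate. To find these coefficients, one rotates a probe relative to the device and records its output. After probe correction, the output is a band-limited series of Wigner $D$-functions on the rotation group $\mathrm{SO}(3)$ [1–3].

Positioning hardware favors equiangular grids, but a complete scan of such a grid is slow. Many fields of interest have few significant coefficients. Compressive Sampling (CS) therefore raises a natural question: how small a part of the grid determines the field?

### A. Contributions and Relation to Other Work

Let $N$ be the number of SH coefficients and $s$ the number that are non-zero. Say that the probe has order $\nu$ if it responds only to azimuthal modes $|\mu|\le\nu$.

Valdez, Yuffa and Wakin [1] proved that $Cs_F\ln^4N$ random grid points suffice, where $s_F$ is the Fourier sparsity of the probe output. Their worst-case estimate of $s_F$ is of order $N^{1/2}(2\nu+1)s$. Smaller powers of $N$ are known when the samples may leave the grid.

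| Result | Probe | Positions | Sufficient order of $M$ |
|---|---|---|---|
| Valdez, Yuffa, Wakin [1] | order $\nu$ | grid | $N^{1/2}(2\nu+1)\,s\ln^4N$ |
| Bangun, Behboodi, Mathar [4] | order $\nu$ | off grid | $N^{1/4}(2\nu+1)\,s\ln^4N$ |
| Burq, Dyatlov, Ward, Zworski [5] | ideal | off grid | $N^{1/6}s\ln^4N$ |
| Theorem 6 below | coded | grid | $s\ln(eN/s)$ |

Sharper restricted isometry estimates reduce the four logarithms to three in general [6], and to two for the discrete Fourier transform [7]. They do not affect the powers of $N$.

We treat the probe as part of the measurement design. This removes both the power of $N$ and the excess logarithms, while keeping the sampling rule of [1] and the form of its error bound. The price is that the probe must be coded and its response known. We claim no improvement for ideal probes or for arbitrary Wigner $D$-function series.

Random coding before sampling is an established idea. It underlies random convolution [8] and single-sensor ultrasound imaging [9], and it has been studied for orbits of finite groups [10]. The closest result we know is that of Mendelson, Rauhut and Ward [11] for cyclic convolutions. They reach $s\ln(eN/s)$ when $s$ is at most of order $\sqrt{N/\ln N}$, and need further logarithms beyond that range. In our setting, standard tools also leave extra logarithms (Proposition 10). Removing them for all $s$ is the main work of this paper.

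Our final recovery step is the small-ball method, as used in [11, 12]. Its input is a new norm comparison for probe outputs, in the spirit of Bourgain's $\Lambda(p)$ theorem [13]. The use of uniform convexity for such comparisons is due to Talagrand [14]. From Burstein, Iosevich and Krause [7, 15] we take the idea of charging successive corrections of one predictor to a single potential and then counting the correction records. We adapt it to random subspaces of the matrix-valued Fourier blocks of $\mathrm{SO}(3)$.

### B. Outline of Results

Let $w_A$ be the probe output for a field with coefficient vector $A$. An ideal probe reproduces the field, so a focused field gives an output that most samples miss. For a coded probe we prove that

$$\|w_A\|_{L^{12/5}(\mathrm{SO}(3))}\le \Lambda\,\|w_A\|_{L^2(\mathrm{SO}(3))}\qquad\text{for every }A,$$

with $\Lambda$ independent of the band-limit. This depends on the group being non-commutative: an invertible cyclic convolution always maps some input to a single spike.

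It follows that every output is comparable to $\|A\|_2$ or larger on a fixed fraction of the Nyquist grid (Lemma 5). From this we deduce recovery with

$$M\ge Cs\ln(eN/s)$$

grid measurements (Theorem 6).

### C. Structure of this Paper

Section II describes the measurement model and states the known results we use. Section III contains the main lemma and the recovery theorem. Section IV gives two families of coded probes and examines the role of probe order. Section V concludes, and the Appendix proves the main lemma.

### D. Notation

We put $L=n_{\max}+1\ge2$, $N=L^2$ and $\ell_n=2n+1$. A vector $A\in\mathbb C^N$ is split into blocks $A_n\in\mathbb C^{\ell_n}$, $0\le n<L$. Inner products are linear in the first argument, and $^H$ denotes the adjoint.

For a vector, $\|\cdot\|_q$ is the usual $q$-norm. For a function, $\|f\|_q$, $\|f\|_{\mathbb T,q}$ and $\|f\|_{G,q}$ are the $L^q$ norms for the uniform probability measures on $\mathrm{SO}(3)$, the torus $\mathbb T^3$ and the grid $G$, respectively.

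The vector $\xi$ has independent standard complex Gaussian entries, with $\mathbb E|\xi_j|^2=1$. The positive constants $C,c$ may change from line to line and never depend on $L$ or $s$.

## II. BACKGROUND

### A. Spherical Field Measurements with General Probes

For a rotation $g$ with Euler angles $(\alpha,\beta,\gamma)$, let $D_n(g)$ be the unitary matrix with entries

$$D_n^{\mu m}(g)=e^{-\mathrm i\mu\alpha}d_n^{\mu m}(\beta)e^{-\mathrm im\gamma},\qquad |\mu|,|m|\le n.$$

The Wigner coefficients of a probe output factor as $A_n^mC_n^\mu$, where the $A_n^m$ describe the field and the $C_n^\mu$ are the probe's response constants [1, Sec. II A]. We absorb the radial factors into $A$, which does not change its support. Writing $p_n^\mu=\overline{C_n^\mu}$, the output is

$$w_A(g)=\sum_{n<L}\langle D_n(g)A_n,p_n\rangle .\tag{1}$$

We call $p\in\mathbb C^N$ the probe. Schur orthogonality gives

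$$\|w_A\|_2^2=\sum_{n<L}\frac{\|A_n\|_2^2\,\|p_n\|_2^2}{\ell_n}.\tag{2}$$

As in [1], we let all three angles range over $[0,2\pi)$. Then $w_A$ is a trigonometric polynomial on $\mathbb T^3$ of degree less than $L$ in each variable. Haar measure corresponds to the density $\frac\pi2|\sin\beta|$ on $\mathbb T^3$. The Nyquist grid is

$$G=\{\pi k/L:0\le k<2L\}^3 .$$

### B. Compressive Sampling Preliminaries

**Definition 1 (Sparse Approximation Error).** For $x\in\mathbb C^N$, $\sigma_s(x)_1$ is the minimum of $\|x-z\|_1$ over vectors $z$ with at most $s$ non-zero entries.

**Definition 2 (Coded and Sensitive Probes).** Let $K\ge1$. A random probe $p$ is *$K$-coded* if

$$\mathbb E\exp(\operatorname{Re}\langle p,y\rangle)\le\exp(K^2\|y\|_2^2/2)\qquad\text{for all }y\in\mathbb C^N .$$

A probe is *$K$-sensitive* if $\|p_n\|_2^2\ge\ell_n/K^2$ for every $n<L$.

The first condition is subgaussianity, and it does not require independent entries. The second says that the probe does not suppress any degree.

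**Theorem 3 (Standard Inequalities).**

(a) *Gaussian concentration* [16, 17]. If $F$ is real and $\lambda$-Lipschitz, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|>t)\le2e^{-t^2/\lambda^2}$. If $F$ is locally Lipschitz with polynomial growth, then $\mathbb E|F(\xi)-\mathbb EF(\xi)|^4\le C\,\mathbb E\|\nabla F(\xi)\|_2^4$.

(b) *Talagrand's comparison* [18, Cor. 8.6.3]. If $p$ is $K$-coded and $S$ is a seminorm, then $\mathbb ES(p)\le CK\,\mathbb ES(\xi)$.

(c) *Uniform convexity* [19]. For $1<q\le2$,
$$\tfrac12\left(\|f+h\|_q^2+\|f-h\|_q^2\right)\ge\|f\|_q^2+(q-1)\|h\|_q^2 .$$

(d) *Marcinkiewicz–Zygmund inequality* [20, Ch. X, §7, applied in each variable]. If $1<q<\infty$ and $f$ is a trigonometric polynomial of degree less than $L$ in each variable, then $C_q^{-1}\|f\|_{\mathbb T,q}\le\|f\|_{G,q}\le C_q\|f\|_{\mathbb T,q}$.

(e) *Hoeffding's comparison* [21]. Draw $M$ vectors uniformly from a finite population. The expectation of a convex function of their sum is no larger without replacement than with replacement.

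The next result is used only in Section IV.

**Theorem 4 (Bounded Random Rows [6, Thm. 1.1, at fixed distortion]).** Let $K_\infty,s'\ge1$, and let $X_1,\dots,X_M$ be independent copies of a random $X\in\mathbb C^N$ with $\|X\|_\infty\le K_\infty$. Suppose
$$M\ge CK_\infty^2s'\ln(eN)\ln^2(2s'K_\infty^2).$$
With probability at least $1-2\exp(-cM/(s'K_\infty^2))$, every $h$ with $\|h\|_1\le\sqrt{s'}$ and $\mathbb E|\langle h,X\rangle|^2=1$ satisfies $M^{-1}\sum_i|\langle h,X_i\rangle|^2\ge\frac12$.

## III. ON-GRID COMPRESSIVE SAMPLING WITH CODED PROBES

Fix a unitary $N\times N$ matrix $U$ with columns $u_j$, and write $A=Ux$. The choice $U=I$ corresponds to SH sparsity.

**Lemma 5 (Coded Probes Spread Every Field).** For $K\ge1$ and $0<\delta<1$ there are $\Lambda\ge1$ and $0<\kappa\le1$, depending only on $K$ and $\delta$, with the following property. Let $p$ be $K$-coded. Outside an event of probability at most $\delta$, if $p$ is $K$-sensitive, then:

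1. $\|w_A\|_{12/5}\le\Lambda\|w_A\|_2$ for every $A\in\mathbb C^N$.
2. For every $A\in\mathbb C^N$, at least $\kappa|G|$ points $g\in G$ satisfy $|w_A(g)|\ge\kappa\|A\|_2$.
3. $\|w_{u_j}\|_{G,q}\le\Lambda\sqrt q$ for every $j$ and every $q\ge2$.

*Proof:* See the Appendix.

For grid points $g_1,\dots,g_M$, define the measurement matrix by $\Phi_{ij}=w_{u_j}(g_i)$. Then $(\Phi x)_i=w_{Ux}(g_i)$.

**Theorem 6 (Sparse Recovery on the Nyquist Grid at the Optimal Rate).** For $K\ge1$ and $0<\delta<1$ there are $C_1,C_2,c_3>0$, depending only on $K$ and $\delta$, with the following property. Let $p$ be $K$-coded. Outside an event of probability at most $\delta$, if $p$ is $K$-sensitive, then the statement below holds for every $1\le s\le N$.

Select $\{g_1,\dots,g_M\}$ uniformly among the $M$-element subsets of $G$, where

$$M\ge C_2\,s\ln(eN/s).\tag{3}$$

With probability at least $1-e^{-c_3M}$ over this selection, for every $x\in\mathbb C^N$ and all data $y=\Phi x+\eta$ with $\|\eta\|_2\le\sqrt M\epsilon$, each solution $\widehat x$ of

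$$\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to}\quad\|y-\Phi z\|_2\le\sqrt M\epsilon\tag{4}$$

satisfies

$$\|x-\widehat x\|_2\le\frac{\sigma_s(x)_1}{\sqrt s}+C_1\epsilon .\tag{5}$$

*Proof:* Fix a probe satisfying the conclusions of Lemma 5. Let

$$T=\{h:\|h\|_2=1,\ \|h\|_1\le4\sqrt s\},\qquad \phi(t)=\min(|\operatorname{Re}t|,1)+\min(|\operatorname{Im}t|,1).$$

We have $\min(|t|,1)\le\phi(t)\le2\min(|t|,1)$. By part 2 of the lemma, the grid average of $\phi(w_{Uh})$ is at least $\kappa^2$ for each $h\in T$. Put

$$Z=\sup_{h\in T}\Big[\frac1{|G|}\sum_{g\in G}\phi(w_{Uh}(g))-\frac1M\sum_{i=1}^M\phi(w_{Uh}(g_i))\Big].$$

First let the $g_i$ be independent and uniform. With independent random signs $\varepsilon_i$, set $Y_j=M^{-1/2}\sum_i\varepsilon_iw_{u_j}(g_i)$. Symmetrization and contraction [17, Ch. 11], applied to each of the two terms of $\phi$, give

$$\mathbb EZ\le CM^{-1/2}\,\mathbb E\sup_{h\in T}\Big|\sum_jh_jY_j\Big|.$$

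By part 3, $Y_j$ is a normalized sum of independent, symmetric, subgaussian variables. Hence $(\mathbb E|Y_j|^q)^{1/q}\le C\Lambda\sqrt q$ for $q\ge2$.

Take $q=2\ln(eN/s)$, with conjugate exponent $q'$. For $h\in T$,
$$\|h\|_{q'}\le\|h\|_1^{1-2/q}\|h\|_2^{2/q}\le4s^{1/2-1/q}.$$
Hölder's inequality now gives

$$\mathbb EZ\le C\Lambda\sqrt{sq/M}\,(N/s)^{1/q}\le\kappa^2/4,$$

provided $C_2$ is large enough.

Changing one point changes $Z$ by at most $2/M$. The bounded differences inequality [17, Ch. 6] therefore yields

$$\mathbb Ee^{\lambda Z}\le\exp\left(\lambda\kappa^2/4+\lambda^2/(2M)\right),\qquad\lambda>0.$$

The variable $e^{\lambda Z}$ is a convex function of the sum of the indicator vectors of the $g_i$. By Theorem 3(e), the same bound holds for a uniform $M$-element subset. Taking $\lambda=M\kappa^2/4$ shows that $Z\le\kappa^2/2$ with probability at least $1-e^{-\kappa^4M/32}$.

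On this event, $\kappa^2/2\le2M^{-1/2}\|\Phi h\|_2$ for all $h\in T$. By scaling,

$$\|h\|_1\le4\sqrt s\,\|h\|_2\quad\Longrightarrow\quad\|h\|_2\le4\kappa^{-2}M^{-1/2}\|\Phi h\|_2 .\tag{6}$$

Finally let $h=\widehat x-x$, and let $S$ index the $s$ largest entries of $x$. Since $\|\widehat x\|_1\le\|x\|_1$, we have $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma_s(x)_1$. Thus

$$\|h\|_1\le2\sqrt s\,\|h\|_2+2\sigma_s(x)_1 .$$

So either $\|h\|_2\le\sigma_s(x)_1/\sqrt s$, or (6) applies. In the second case $\|\Phi h\|_2\le2\sqrt M\epsilon$ gives $\|h\|_2\le8\kappa^{-2}\epsilon$. ∎

**Remark 7.** Condition (3) is optimal up to its constant. If any $M\times N$ matrix and any decoder satisfy (5) with $\epsilon=0$ for all $x$, then $M\ge cs\ln(eN/s)$ [22, Sec. 11.1]. No other probe, sampling pattern or decoder can therefore lower the order.

**Remark 8.** When no response constant vanishes, the comparison with [1] holds field by field, because the SH sparsity satisfies $s\le s_F$. Indeed, the Fourier coefficients of $w_A$ are [1, Appendix]

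$$b_{m'}^{m\mu}=\mathrm i^{\mu-m}\sum_{n\ge\max(|m|,|\mu|,|m'|)}d_n^{m'\mu}(\tfrac\pi2)\,d_n^{m'm}(\tfrac\pi2)\,A_n^mC_n^\mu .$$

Fix an order $m$ present in the field, and let $n$ be the largest degree with $A_n^m\ne0$. At $m'=n$ only this degree contributes, and $|d_n^{n\mu}(\pi/2)|=2^{-n}\binom{2n}{n+\mu}^{1/2}\ne0$. This gives $2n+1$ non-zero Fourier coefficients of order $m$, while $A$ has at most $n+1$ non-zero entries of that order.

**Remark 9.** The constants do not depend on $U$. Theorem 6 thus covers a device with a known tilted axis, and fields that are sparse in a spatially localized orthonormal basis. One may also delete any set of at most $\kappa|G|/2$ inaccessible points before sampling. Parts 2 and 3 of Lemma 5 persist on the remaining points with $\kappa/2$ and $2\Lambda$, and the proof uses nothing else.

## IV. EXAMPLES AND ANALYTICAL INVESTIGATIONS

### A. Measurements Through a Coded Aperture

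Let $\Sigma$ be a measurable part of the sphere, such as a cap, with area fraction $\rho>0$. Use the uniform probability measure on the sphere, orthonormal SHs $Y_n^\mu$, and a real Gaussian white noise $W$. Define

$$p_n^\mu=\rho^{-1/2}\int_\Sigma\overline{Y_n^\mu}\,dW .$$

Then (1) is the integral of the rotated field against one fixed random sensitivity pattern on $\Sigma$. The sensor has a single output channel, and the same pattern is used at every grid position. Almost surely no response constant vanishes.

The variable $\operatorname{Re}\langle p,y\rangle$ is a centered Gaussian with variance at most $\|y\|_2^2/\rho$. So $p$ is $K$-coded for every $K\ge\rho^{-1/2}$.

By the addition theorem, $\mathbb E\|p_n\|_2^2=\ell_n$. The eigenvalues $\lambda_i$ of the real covariance matrix of $p_n$ therefore lie in $[0,1/\rho]$ and sum to $\ell_n$. Concavity of the logarithm gives

$$\mathbb Ee^{-K^2\|p_n\|_2^2}=\prod_i(1+2K^2\lambda_i)^{-1/2}\le(1+2K^2/\rho)^{-\rho\ell_n/2}.$$

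By Markov's inequality,

$$\mathbb P\left(\|p_n\|_2^2<\ell_n/K^2\right)\le\left[e\,(1+2K^2/\rho)^{-\rho/2}\right]^{\ell_n}.$$

Choose $K=K(\rho,\delta)$ so that the bracket is at most $\delta/2$. Summing over $n$ shows that $p$ is $K$-sensitive with probability at least $1-\delta$. Theorem 6 then applies with probability at least $1-2\delta$ over the pattern, with constants depending only on $\rho$ and $\delta$.

### B. Measurement Number Versus Probe Order

For $0\le\nu<L$, the *random-sign probe of order $\nu$* has independent entries

$$p_n^\mu=\pm\sqrt{\frac{\ell_n}{2\min(n,\nu)+1}}\qquad\text{for }|\mu|\le\min(n,\nu),$$

and zeros elsewhere. It satisfies $\|p_n\|_2^2=\ell_n$ and is $K$-coded with $K^2=2L/(\nu+1)$. Theorem 6 gives the optimal rate whenever $\nu$ is at least a fixed fraction of $L$. The next result describes lower orders.

**Proposition 10 (The Effect of Probe Order).** Let $U=I$.

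(a) Use the random-sign probe of order $\nu$ and $M\ge C\frac{L}{\nu+1}s\ln^4N$ independent uniform grid points. With probability at least $1-2/N$, the bound (5) holds for all $x$ and $\eta$ as in Theorem 6. Here $C$ and $C_1$ are absolute.

(b) Let $p$ be any probe of order $\nu$ with $\|p_n\|_2^2=\ell_n$, and let $s\le L/2$. Select
$$M\le\frac{sL}{8(\nu+7\sqrt{L\ln L})}$$
uniform grid points, with or without replacement. With probability at least $1/2$, some $s$-sparse $A$ with $\|A\|_2=1$ has $|w_A(g_i)|\le N^{-10}$ for all $i$.

*Proof:* (a) The coded property gives $\mathbb P(|w_{u_j}(g)|>t)\le4e^{-t^2/(4K^2)}$. By a union bound, all these values are at most $K_\infty=CK\sqrt{\ln N}$ with probability at least $1-1/N$. By (2) and discrete Parseval,

$$\|h\|_2^2=\|w_h\|_2^2\le\tfrac\pi2\|w_h\|_{\mathbb T,2}^2=\tfrac\pi2\|w_h\|_{G,2}^2 .$$

Theorem 4 with $s'=8\pi s$ then gives (6) with an absolute constant, except with probability $1/N$. The last paragraph of the proof of Theorem 6 finishes the argument.

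(b) The explicit formula for $d_n^{\mu n}$ is a binomial probability, so Hoeffding's tail bound [21] gives

$$d_n^{\mu n}(\beta)^2=\binom{2n}{n+\mu}\cos^{2n+2\mu}\tfrac\beta2\,\sin^{2n-2\mu}\tfrac\beta2\le e^{-(\mu-n\cos\beta)^2/n}.$$

Consider unit vectors $A$ supported on the $s$ coefficients $A_n^n$ with $L-s\le n<L$. Put $b=2(\nu+7\sqrt{L\ln L})/L$. If $|\cos\beta|>b$ and $|\mu|\le\nu$, the last display is at most $L^{-49}$. Cauchy–Schwarz then gives $|w_A|^2\le4L^{-46}\le N^{-20}$.

The belt $|\cos\beta|\le b$ contains at most a fraction $2b$ of the grid, so the expected number of samples in it is at most $s/2$. With probability at least $1/2$ there are fewer than $s$. In that case some unit vector in our $s$-dimensional space has $w_A=0$ at all of them. ∎

In part (b), the fields $A$ and $-A$ cannot be distinguished at noise level $N^{-10}$. For $\nu\ge\sqrt L$ and $s\le L/2$, the best order-$\nu$ probe therefore needs $sL/\nu$ uniform grid samples, up to logarithmic factors. The required number falls as the probe order rises, whereas the worst-case bound of [1] grows with it.

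## V. CONCLUSION

With one fixed coded probe, a random subset of the Nyquist grid recovers sparse fields from order $s\ln(eN/s)$ measurements. This is the best possible order for any linear measurements.

Our constants are not optimized, and we have not tested the method numerically. The advantage at small band-limits therefore remains to be assessed. It would also be useful to find an explicit probe satisfying Lemma 5, and to treat scans confined to a small region of the grid.

## APPENDIX: PROOF OF LEMMA 5

Constants in Steps 1 and 2 are absolute. From Step 3 on they may depend on $K$ and $\delta$.

### 1. A fourth-moment bound for each degree

Define the seminorm

$$B_n(p)=\sup_{\|a\|_2=1}\|\langle D_n(\cdot)a,p_n\rangle\|_4 .$$

We claim that

$$\mathbb E\max_{n<L}B_n(\xi)\le C.\tag{A1}$$

By the Clebsch–Gordan decomposition, $D_n\otimes D_n$ contains each of $D_0,\dots,D_{2n}$ exactly once. Let $\Pi_J$ be the corresponding orthogonal projections. They commute with the exchange of the two tensor factors. Schur orthogonality gives

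$$\|\langle D_n(\cdot)a,\xi_n\rangle\|_4^4=\sum_{J=0}^{2n}\frac{\omega_JF_J^2}{\ell_J},\qquad \omega_J=\|\Pi_J(a\otimes a)\|_2^2,\quad F_J=\|\Pi_J(\xi_n\otimes\xi_n)\|_2 .$$

Fix $J$. Define $T(y)z=\Pi_J(y\otimes z)$, and put $T_k=T(e_k)$ for the standard basis vectors $e_k$. Then

$$\sum_kT_kT_k^H=\Pi_J,\qquad\sum_kT_k^HT_k=\frac{\ell_J}{\ell_n}I .$$

The second identity holds because that sum is a partial trace of $\Pi_J$, so it commutes with $D_n$ and has trace $\ell_J$. For unit $a$ it follows that $\omega_J\le\sum_k\|T_ka\|_2^2=\ell_J/\ell_n$. Also $\sum_J\omega_J=1$.

The complex Gaussian fourth-moment formula gives $\mathbb EF_J^2\le2\ell_J$ and

$$\mathbb E\operatorname{tr}\big[(T(\xi_n)T(\xi_n)^H)^2\big]=\ell_J+\ell_J^2/\ell_n\le3\ell_J .$$

The gradient of $F_J$ has norm at most $2\|T(\xi_n)\|_{\rm op}$. By Theorem 3(a), $\Delta_J=F_J-\mathbb EF_J$ therefore satisfies $\mathbb E\Delta_J^4\le C\ell_J$.

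Using $F_J^2\le4\ell_J+2\Delta_J^2$ and Cauchy–Schwarz,

$$\sum_J\frac{\omega_JF_J^2}{\ell_J}\le4+2\Big(\sum_J\frac{\omega_J\Delta_J^4}{\ell_J^2}\Big)^{1/2}\le4+2\Big(\frac1{\ell_n}\sum_J\frac{\Delta_J^4}{\ell_J}\Big)^{1/2}.$$

The right side does not involve $a$, and there are $\ell_n$ values of $J$. Hence $\mathbb EB_n(\xi)^4\le C$.

The inequality $\|f\|_4^4\le\|f\|_\infty^2\|f\|_2^2$ shows that $B_n$ is $\ell_n^{-1/4}$-Lipschitz. Thus $\mathbb E|B_n(\xi)-\mathbb EB_n(\xi)|^8\le C\ell_n^{-2}$. This is summable in $n$, which proves (A1).

### 2. Moments of the basis outputs

Regard
$$S_j(p)=\sup_{q\ge2}q^{-1/2}\|w_{u_j}\|_{G,q}$$
as a seminorm in $p$. We claim that

$$\mathbb E\max_jS_j(\xi)\le C.\tag{A2}$$

Since $t^q\le q^{q/2}e^{t^2/2}$ for $t\ge0$, $S_j$ is at most the grid average of $\exp(|w_{u_j}|^2/2)$. For $p=\xi$, each $w_{u_j}(g)$ is a standard complex Gaussian. So $\mathbb ES_j(\xi)\le2$.

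To bound the Lipschitz constant, put $\zeta_j=\sum_n\|(u_j)_n\|_2^2\,\ell_n^{-3}\in(0,1]$. Unitarity gives $\sum_j\zeta_j=\sum_n\ell_n^{-2}<2$. If $\|p\|_2=1$, then $|w_{u_j}|\le1$, and (2) gives

$$\|w_{u_j}\|_2^2\le\max_n\frac{\|(u_j)_n\|_2^2}{\ell_n}\le\zeta_j^{1/3}.$$

Splitting the torus at $|\sin\beta|=\zeta_j^{1/6}$ yields

$$\|w_{u_j}\|_{G,q}^q\le\|w_{u_j}\|_{G,2}^2=\|w_{u_j}\|_{\mathbb T,2}^2\le C\zeta_j^{1/6}.$$

Maximizing over $q$ shows that $S_j$ has Lipschitz constant at most $C/\sqrt{\ln(e/\zeta_j)}$. By Theorem 3(a), whenever $ct^2\ge1$,

$$\mathbb P\Big(\max_jS_j(\xi)>2+t\Big)\le2\sum_j(\zeta_j/e)^{ct^2}\le4e^{-ct^2}.$$

This proves (A2).

### 3. Records and predictors

Apply Theorem 3(b) and Markov's inequality to (A1) and (A2). Outside an event of probability $\delta/2$,

$$\max_nB_n(p)+\max_jS_j(p)\le CK/\delta .\tag{A3}$$

This proves part 3 of the lemma.

Let $H_n$ be the span of the entries of $D_n$, and let $V_n=\{\langle D_n(\cdot)a,p_n\rangle:a\in\mathbb C^{\ell_n}\}\subset H_n$. Write $Q_n$ and $P_n$ for the orthogonal projections of $L^2(\mathrm{SO}(3))$ onto $H_n$ and $V_n$. Then $P=\sum_{n<L}P_n$ projects onto the space of all outputs.

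If $p$ is $K$-sensitive and (A3) holds, then (2) gives

$$\|v\|_4\le B\|v\|_2\qquad(v\in V_n,\ n<L),\tag{A4}$$

with the deterministic constant $B=CK^2/\delta$. It remains to combine the degrees without a loss that depends on $L$.

Fix $\theta\in\{1,\frac12,\frac14,\dots\}$ and set

$$\tau=\frac{\theta^2}{2048K^4},\qquad\Gamma=1+\frac{20}{\theta\tau},\qquad n_0=\Big\lceil\frac1\tau\ln\frac{384}{\tau^2\delta\theta}\Big\rceil .$$

Both $\Gamma$ and $n_0$ are at most $C\theta^{-3}$. On $L^2(\mathrm{SO}(3))$ define the potential

$$\Psi(z)=\theta^2\|z\|_2^2+\Gamma B^2\|z\|_{4/3}^2 .$$

It is continuous, coercive and strictly convex, so it has a unique minimizer $z$ on each non-empty closed convex set. For any $z'$ in that set, $\Psi(z)\le\Psi(\frac{z+z'}2)$. Theorem 3(c) then gives

$$\Psi(z')-\Psi(z)\ge\tfrac16\Psi(z'-z).\tag{A5}$$

Consider the functions $\sqrt{\ell_n}\langle D_n(\cdot)a,b\rangle$ with $\|a\|_2=\|b\|_2=1$ whose $L^4$ norm is at most $B$. Fix a $\theta/16$-net $\mathcal N_n$ for this set in $L^2$, consisting of elements of the set. Covering each of the two unit spheres at radius $\theta/64$ shows that we can take

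$$|\mathcal N_n|\le(129/\theta)^{4\ell_n}\le e^{20\ell_n/\theta}.$$

A *record* is a finite list of entries with distinct degrees $n\in[n_0,L)$. Each entry specifies $n$, a power of two $t\in(1/(2\ell_n),1]$, and one of three types:

- **Type 1** imposes the constraint $\|Q_nz\|_2\le2t/\theta$.
- **Type 2** also specifies $v\in\mathcal N_n$, and imposes $\operatorname{Re}\langle z,v\rangle\ge7t/8$.
- **Type 3** imposes no constraint.

We consider only records whose constraints can be satisfied together. The *predictor* at an entry is the minimizer of $\Psi$ subject to the constraints of all earlier entries. Records and their predictors do not depend on $p$.

Let $W_i$ be the sum of $\ell_n$ over the entries of type $i$. Say that $p$ *confirms* a record if, at each entry of type 3, the predictor $z$ satisfies

$$\|P_nz\|_2>\frac\theta{16}\|Q_nz\|_2 .\tag{A6}$$

### 4. Counting confirmed records

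We show that, outside an event of probability $\delta\theta/4$, every record confirmed by a $K$-sensitive $p$ satisfies

$$W_3\le W_1+\Gamma W_2 .\tag{A7}$$

We use the standard Gaussian linearization of a quadratic form (see [23]). If a fixed matrix $X$ has singular values $\sigma_i\le1$, then

$$\mathbb E_pe^{\|Xp\|_2^2/(4K^2)}=\mathbb E_\xi\mathbb E_pe^{\operatorname{Re}\langle p,X^H\xi\rangle/K}\le\prod_i(1-\sigma_i^2/2)^{-1}\le2^{\|X\|_F^2}.\tag{A8}$$

Fix a record with $k$ entries. If $Q_nz=0$ at some type 3 entry, the record cannot be confirmed. Otherwise, at each type 3 entry write

$$\frac{Q_nz}{\|Q_nz\|_2}=\sqrt{\ell_n}\sum_{m,\mu}(X_n)_{m\mu}D_n^{\mu m},\qquad\|X_n\|_F=1.$$

Then
$$\frac{\|P_nz\|_2}{\|Q_nz\|_2}=\frac{\|X_np_n\|_2}{\|p_n\|_2}.$$

Let $X$ be block diagonal, with these blocks and zero blocks at all other degrees. It has operator norm at most $1$, and $\|X\|_F^2\le k$. Confirmation by a $K$-sensitive probe forces $\|Xp\|_2^2\ge\theta^2W_3/(256K^2)$. By (A8), this has probability at most $2^ke^{-2\tau W_3}$.

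If the record violates (A7), then

$$2\tau W_3\ge\tau(W_1+W_2+W_3)+20W_2/\theta .$$

Now sum over all violating records. The factor $e^{-20W_2/\theta}$ cancels the number of choices of net points. Each degree allows three types and at most $2\ell_n$ values of $t$. The total probability is therefore at most $\sum_{k\ge1}\chi^k$, where

$$\chi=12\sum_{n\ge n_0}\ell_ne^{-\tau\ell_n}\le48\tau^{-2}e^{-\tau n_0}\le\delta\theta/8 .$$

This gives the claimed bound $\delta\theta/4$.

Summing over $\theta$ costs at most $\delta/2$. From now on, fix a $K$-sensitive probe that satisfies (A3), and for which (A7) holds for every $\theta$ and every confirmed record. The exceptional event has probability at most $\delta$.

### 5. Combining the degrees

We prove that every $u\in L^2(\mathrm{SO}(3))$ and every dyadic $\theta\le1$ satisfy

$$\|Pu\|_2^2\le C\theta^2\|u\|_2^2+C\theta^{-3}\|u\|_{4/3}^2 .\tag{A9}$$

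Normalize so that $\Psi(u)=1$, and put $r_n=\|P_nu\|_2$. By (A4) and Hölder's inequality, $r_n\le B\|u\|_{4/3}\le1$. Call a degree $n$ *active* if

$$n\ge n_0,\qquad r_n>\theta\|Q_nu\|_2,\qquad r_n>1/\ell_n .$$

The other degrees contribute at most $n_0B^2\|u\|_{4/3}^2+3$ to $\sum_nr_n^2$.

We build a record by visiting the active degrees in non-increasing order of $r_n^2/\ell_n$. At degree $n$, take the power of two $t$ with $t\le r_n<2t$. Then $\|Q_nu\|_2<2t/\theta$. Let $z$ be the current predictor and $z'$ the next one. There are three cases.

*Case 1: $\|Q_nz\|_2\ge4t/\theta$.* Append an entry of type 1. The function $u$ satisfies its constraint, and $\theta\|z'-z\|_2\ge2t\ge r_n$. By (A5), the potential rises by at least $r_n^2/6$.

*Case 2: $\|Q_nz\|_2<4t/\theta$ and $\|P_nz\|_2\le t/4$.* By (A4), there is $v\in\mathcal N_n$ within $\theta/16$ of $P_nu/r_n$. Since both functions lie in $H_n$,

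$$\operatorname{Re}\langle u,v\rangle\ge r_n-\tfrac\theta{16}\|Q_nu\|_2\ge\tfrac78t,\qquad \operatorname{Re}\langle z,v\rangle\le\|P_nz\|_2+\tfrac\theta{16}\|Q_nz\|_2\le\tfrac12t .$$

Append an entry of type 2 with this $v$. Again $u$ satisfies the constraint. Hölder's inequality gives $B\|z'-z\|_{4/3}\ge3t/8\ge r_n/6$. The potential rises by at least $\Gamma r_n^2/216$.

*Case 3: neither of the above.* Then (A6) holds. Append an entry of type 3.

Let $R_i$ be the sum of $r_n^2$ over the entries of type $i$. Since $u$ satisfies every constraint, the potential of the predictor never exceeds $\Psi(u)=1$. Therefore

$$R_1+\Gamma R_2\le216 .$$

Every initial segment of our record is confirmed, and so satisfies (A7). Give the entries the values $\ell_n$, $\Gamma\ell_n$ and $-\ell_n$ for types 1, 2 and 3, respectively. Then (A7) says that all partial sums of these values are non-negative. Multiply by the non-negative, non-increasing numbers $r_n^2/\ell_n$ and sum by parts. This gives

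$$R_3\le R_1+\Gamma R_2 .$$

The active degrees thus contribute at most $432$. Undoing the normalization,

$$\|Pu\|_2^2\le435\,\Psi(u)+n_0B^2\|u\|_{4/3}^2,$$

which is (A9).

Now let $f=w_A$ with $\|f\|_2=1$. Suppose the set $E=\{|f|>\lambda\}$ has Haar measure $\rho>0$, and put $u=f\mathbf 1_E$. Then $\|u\|_{4/3}^2\le\rho^{1/2}\|u\|_2^2$. Choose a dyadic $\theta\in[\frac12\rho^{1/10},\rho^{1/10}]$. By (A9),

$$\|u\|_2^2=\langle u,f\rangle=\langle Pu,f\rangle\le\|Pu\|_2\le C\rho^{1/10}\|u\|_2 .$$

Hence $\lambda^2\rho\le\|u\|_2^2\le C\rho^{1/5}$, so $\rho\le C\lambda^{-5/2}$. Since $12/5<5/2$, integrating this tail bound proves part 1 of the lemma.

### 6. Passing to the Nyquist grid

Keep $f=w_A$ with $\|f\|_2=1$. Part 1 and Hölder's inequality give $\|f\|_1\ge c$. Therefore

$$\|f\|_{\mathbb T,8/7}\ge\|f\|_{\mathbb T,1}\ge\tfrac2\pi\|f\|_1\ge c .$$

For an upper bound, Hölder's inequality on $\mathbb T^3$ gives

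$$\int|f|^{7/6}\le\Big(\int|f|^{12/5}|\sin\beta|\Big)^{35/72}\Big(\int|\sin\beta|^{-35/37}\Big)^{37/72}\le C .$$

By Theorem 3(d), $\|f\|_{G,8/7}\ge c$ and $\|f\|_{G,7/6}\le C$.

Let $\rho_t$ be the fraction of the grid on which $|f|\ge t$. One more application of Hölder's inequality yields

$$c\le\|f\|_{G,8/7}^{8/7}\le t^{8/7}+\|f\|_{G,7/6}^{8/7}\,\rho_t^{1/49}.$$

For a sufficiently small constant $t$, this bounds $\rho_t$ below by a positive constant. Finally, (2) and sensitivity give $\|w_A\|_2\ge\|A\|_2/K$ for every $A$. Part 2 follows by scaling. ∎
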